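\documentclass[12pt,a4paper]{article}
\usepackage[a4paper,textwidth=6.5in,textheight=660pt,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\bE}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hpi}{\widehat\pi}
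\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dd}{\,\mathrm d}

\title{\textbf{Minimax-Optimal Neural Actor--Critic Learning with Multiscale Critics and Reflected Langevin Actors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a neural minimax critic paired with a reflected Langevin actor, Huang, Kang, Shu and Ying proved a logarithmic return rate for multimodal action values and an algebraic rate under strong concavity. We modify their procedure and determine the minimax rates in their model. Let $\beta>2$ be the smoothness and $d=d_s+d_a$ the state--action dimension. Under their regularity and coverage conditions, the return gap is of order $(\log n/n)^{\beta/(2\beta+d)}$, with polynomial sampling cost. Under strong concavity the exponent rises to $2(\beta-1)/(2\beta+d)$. If the transitions also reach every state, it rises to $2(\beta-1)/(2\beta+d_s)$, which does not involve the action dimension. Both faster rates persist for finitely many nondegenerate modes. More generally, a single procedure adapts to a near-optimality dimension $\kappa\in[0,d_a]$ and a margin exponent $\theta\in[0,\beta-2]$, and attains the exponent $(\beta+\theta)/(2\beta+d_s+\kappa)$ when all states are reached. Lower bounds match each of these exponents.

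\vspace{0.5cm}\noindent\textbf{Keywords:} actor--critic learning, minimax return rates, multiscale Bellman estimation, near-optimality dimension, reflected Langevin sampling
\end{abstract}

\section{Introduction}

In a Markov decision process (MDP) with continuous actions, an actor can be obtained by running Langevin dynamics along the action gradient of a fitted critic. \citet{huang2026}, abbreviated HKSY below, gave an end-to-end analysis of such a method. Their critic is a sigmoid network fitted by a penalized minimax Bellman criterion. Each of $K\asymp\log n$ updates uses $n$ transitions from a geometric reset design. For $\beta$-H\"older problems in joint dimension $d=d_s+d_a$, their Theorem~4.9 and Corollary~4.11 give
\begin{equation}\label{eq:old1}
\bE\{J(\pi^\star)-J(\hpi_K)\}\lesssim\frac{\log\log n}{\log n},
\end{equation}
where $J$ is the discounted return. When both the true and the fitted action values are strongly concave, their Corollary~4.12 gives, up to logarithms,
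\begin{equation}\label{eq:old2}
\bE\{J(\pi^\star)-J(\hpi_K)\}\lesssim
\min\Bigl\{n^{-\frac{2\beta}{(2\beta+d)(d_a+2)}},\;
n^{-\frac{2(\beta-1)}{(2\beta+d)(d_a+1)}}\Bigr\}.
\end{equation}
Both calibrations take $\exp\{O(\log^2n)\}$ Langevin steps per action.

We ask what return rate these data permit, and whether a neural critic with a Langevin actor can attain it. One benchmark is the worst-case exponent $\beta/(2\beta+d)$, which \citet{maran2024} reach with trigonometric features and a generative model. Another comes from \citet{wang2026}, who show that curvature around the optimal actions speeds up the conversion of a uniform critic error into a return gap. In both approaches the critic must be accurate at every action, so a nonparametric critic pays for all $d$ coordinates. A good policy, however, needs high accuracy only near the best actions.

We exploit this with three changes to the method. The adversary in the minimax criterion acts on one dyadic cube at a time, against a frozen target and with a H\"older penalty. The critic is then accurate wherever data are dense. The Langevin chain starts at the best point of a grid. Finally, the reset rollouts explore at all scales and favor cubes with a small estimated gap. The analysis maintains the inequality
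\[
|\hQ_k-Q^\star|\le\epsilon_k+\tfrac12(V^\star-Q^\star).
\]
It tolerates large errors at poor actions, yet it preserves Bellman contraction and tells the next rollouts where to go.

\subsection{Contributions}
\begin{enumerate}[leftmargin=2.1em,label=\textbf{(\roman*)}]
\item \textbf{Optimal rates under the conditions of HKSY.}
With their regularity conditions, their design, and no larger a network, the bounds \eqref{eq:old1} and \eqref{eq:old2} improve to
\[
(\log n/n)^{\frac{\beta}{2\beta+d}}
\qquad\text{and}\qquad
(\log n/n)^{\frac{2(\beta-1)}{2\beta+d}}.
\]
An action costs $O(n^{d_a/2})$ and $O(\log n)$ critic evaluations, respectively. The second rate needs strong concavity of $Q^\star$ only.

\item \textbf{An adaptive guarantee that can remove the action dimension.}
Suppose one transition from the reset law reaches every state. Up to logarithms, the return gap is then at most
\[
n^{-\frac{\beta+\min\{\theta,\beta-2\}}{2\beta+d_s+\kappa}},
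\]
where $\kappa$ is a near-optimality dimension and $\theta$ is a margin exponent. The procedure knows neither. Strongly concave problems and problems with finitely many nondegenerate modes both have the rate $n^{-2(\beta-1)/(2\beta+d_s)}$.

\item \textbf{Matching lower bounds.}
These exponents are minimax for every $(\kappa,\theta)\in[0,d_a]\times[0,\beta-2]$ and for the strongly concave class. Without reachability, $d_s+\kappa$ must be replaced by $d$. We also show that the original actor had to change. From a uniform start, $M$ Langevin steps can leave a gap of order $1/\log M$, even with an exact critic.
\end{enumerate}

\subsection{Paper Organization}
Section~\ref{sec:setup} fixes the model and defines $(\kappa,\theta)$. Section~\ref{sec:method} describes the procedure. Section~\ref{sec:theory} states the critic, actor and return bounds, followed by the lower bounds. Appendix~\ref{app:related} discusses earlier work and the origin of the ideas we use, and Appendix~\ref{app:alg} summarizes the algorithm. The remaining appendices contain the proofs.

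\section{Preliminaries}\label{sec:setup}

We write $x\lesssim y$ if $x\le Cy$, where $C$ depends only on $\beta$, the dimensions, the discount factor, the reward bound, and the constants in the stated conditions. All upper bounds are for $n\ge n_0$, with $n_0$ a constant of the same kind. The norm $\norm\cdot$ is Euclidean for vectors and spectral for matrices.

\subsection{Continuous-state/action MDP and gap function}

Let $\cS=[0,1]^{d_s}$ and $\cA=[0,1]^{d_a}$, with $d_s,d_a\ge1$ and $d=d_s+d_a$. Lebesgue measure on $\cS$ and on $\cS\times\cA$ is denoted by $\lambda_\cS$ and $\lambda_d$. The MDP has transition kernel $P$, rewards bounded in absolute value by $R_{\max}$, discount factor $\gamma\in[0,1)$, and initial law $\rho_0$. Put $B_Q=R_{\max}/(1-\gamma)$.

A stationary policy $\pi$ has return $J(\pi)$, value functions $V^\pi$ and $Q^\pi$, and normalized discounted state occupancy $d_\pi$. Its state--action kernel is $P^\pi$. Its Bellman operator is
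\[
(\cT^\pi f)(z)=\bE\{R+\gamma f(S',A')\mid Z=z\},
\qquad S'\sim P(\cdot\mid z),\quad A'\sim\pi(\cdot\mid S').
\]
Under Assumption~\ref{ass:mdp} below, a stationary optimal policy $\pi^\star$ exists, and its values satisfy $V^\star(s)=\max_aQ^\star(s,a)$. Define the \emph{gap} and the distance to the optimal actions by
\[
\Delta(s,a)=V^\star(s)-Q^\star(s,a),\qquad
\varrho(s,a)=\min\{\norm{a-a'}:\Delta(s,a')=0\}.
\]
For a set $D\subset\cS\times\cA$, let $\Delta(D)=\inf_D\Delta$. The performance-difference identity reads
\begin{equation}\label{eq:pd}
J(\pi^\star)-J(\pi)=\frac1{1-\gamma}\iint\Delta(s,a)\,\pi(\mathrm da\mid s)\,d_\pi(\mathrm ds).
\end{equation}

\subsection{Regularity classes, sigmoid networks, and gap profiles}

Fix $\beta>2$ and let $r=\lceil\beta\rceil-1$. The H\"older norm on a cube is
\[
\norm f_{\cH^\beta}=\max_{|\alpha|\le r}\norm{\partial^\alpha f}_\infty
+\max_{|\alpha|=r}\sup_{z\ne z'}
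\frac{|\partial^\alpha f(z)-\partial^\alpha f(z')|}{\norm{z-z'}^{\beta-r}},
\]
and $\cH^\beta(L)$ is its ball of radius $L$.

\begin{definition}[Critic class]
For an integer resolution $I\ge2$, the class $\cF_I$ consists of the logistic-sigmoid networks $f$ on $[0,1]^d$ with $\norm f_\infty\le2B_Q$, at most $D_*$ hidden layers, width and number of nonzero parameters at most $C_*I^d$, and parameters bounded by $C_*I^{c_*}$. The constants $D_*,c_*,C_*$ are those of Lemma~\ref{lem:approx}.
\end{definition}

A \emph{dyadic scale} is a number $t=2^{-j}$ with $j\ge0$. The \emph{dyadic cubes} of side $t$ are the cells of the regular partition of the unit cube with mesh $t$. They are half-open, except on the upper boundary.

\begin{definition}[Gap profile]\label{def:profile}
The MDP has gap profile $(\kappa,\theta)\in[0,d_a]\times[0,\infty)$ if there is $C_0\ge1$ such that the following hold at every dyadic scale $t$.
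\begin{enumerate}[label=(G\arabic*),leftmargin=3em]
\item For each dyadic state cube $X$ of side $t$, at most $C_0t^{-\kappa}$ dyadic action cubes $B$ of side $t$ satisfy $\Delta(X\times B)\le t^\beta$.
\item There is a Borel set $\cS_t$ with $\lambda_\cS(\cS_t)\le C_0t^\theta$ such that
\[
\Delta(s,a)\ge C_0^{-1}t^{\beta-2}\min\{t,\varrho(s,a)\}^2
\qquad\text{for all }s\notin\cS_t,\ a\in\cA.
\]
\end{enumerate}
\end{definition}

Condition (G1) counts the actions that remain competitive at scale $t$. Condition (G2) says that, at most states, the optimum is at least as pronounced as a $\beta$-smooth bump of width $t$. Every MDP has profile $(d_a,0)$, so the definition excludes no problem.

\section{Methodology}\label{sec:method}

The procedure starts from $\hQ_0=0$ and makes $K$ updates. The critic $\hQ_k$ defines an actor $\hpi_k$. At update $k$, a rollout policy $b_k$ generates $n_k$ queries $Z_i$ by geometric resetting. Each query returns a reward $R_i$ and a next state $S_i'$. The learner draws $A_i'\sim\hpi_k(\cdot\mid S_i')$ and forms the frozen targets
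\begin{equation}\label{eq:target}
Y_i=R_i+\gamma\hQ_k(S_i',A_i'),\qquad i=1,\dots,n_k.
\end{equation}
The output is $\hpi_K$. The integer $n$ sets the order of the sample sizes.

\subsection{Critic: multiscale minimax Bellman estimation}

For a dyadic cube $D\subset[0,1]^d$, let $n_D$ be the number of queries in $D$. Let $\bar e_D(f)$ be the average of $f(Z_i)-Y_i$ over these queries, with $\bar e_D(f)=0$ if $n_D=0$. We keep the subtractive squared loss of HKSY, but allow the adversary only to shift $f$ by a constant on one cube. The inner maximization is then explicit:
\[
\sup_{c\in\bR}\sum_i\bigl[\{f(Z_i)-Y_i\}^2-\{f(Z_i)-c\one_D(Z_i)-Y_i\}^2\bigr]=n_D\,\bar e_D(f)^2.
\]
The penalized criterion is
\begin{equation}\label{eq:criterion}
\Phi_k(f)=\max_D\frac{n_D\,\bar e_D(f)^2}{\log n+n_DI^{-2\beta}}+\norm f_{\cH^\beta}^2,
\end{equation}
where $D$ ranges over all dyadic cubes of side at least $1/n$. We take any measurable choice of $\hQ_{k+1}\in\cF_I$ with
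$\Phi_k(\hQ_{k+1})\le\inf_{\cF_I}\Phi_k+1$.
Such a choice exists because $\cF_I$ is separable in $C^{r+1}$ and $\Phi_k$ is continuous in that norm.

\subsection{Actor: warm-started reflected Langevin steps}\label{sec:actor}

Fix a state $s$ and write $F=\hQ_k(s,\cdot)$. We use the macrostep of HKSY, with temperature $\tau$, step $\eta$ and microstep $\delta$, where $\eta/\delta$ is an integer. Starting at $a$, it applies the map
\[
x\longmapsto\operatorname{proj}_\cA\{x+\delta\nabla F(a)+\sqrt{2\tau\delta}\,\xi\}
\]
$\eta/\delta$ times, each time with a fresh standard Gaussian vector $\xi$. The \emph{warm start} $A_0$ is the first maximizer of $F$ on the grid $\{0,1/g,\dots,1\}^{d_a}$. The actor $\hpi_k(\cdot\mid s)$ is the law of the point $A_M$ reached after $M$ macrosteps.

\subsection{Rollouts: multiscale inverse-gap sampling}\label{sec:rollout}

Let $\mathbb G=\{0,1/n,\dots,1\}^d$. For a dyadic cube $D$ of side $h\ge n^{-1/2}$, put
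\begin{equation}\label{eq:weights}
\widehat\Delta_k(D)=\min_{(s,a)\in D\cap\mathbb G}
\Bigl\{\max_{a':(s,a')\in\mathbb G}\hQ_k(s,a')-\hQ_k(s,a)\Bigr\},
\qquad
w_k(D)=\Bigl\{1+\frac{\widehat\Delta_k(D)}{h^\beta}\Bigr\}^{-d_a}.
\end{equation}
At state $s$, the \emph{inverse-gap policy} draws a dyadic scale $h\in[n^{-1/2},1]$ uniformly and finds the state cube $X\ni s$ of side $h$. It selects an action cube $B$ of side $h$ with probability proportional to $w_k(X\times B)$, and returns a uniform point of $B$. Computing the weights takes $(n+1)^d$ critic evaluations per update and no transitions.

\section{Theory}\label{sec:theory}

We bound the critic error on each cube and the greedy error of the actor, and then propagate both through the updates. The last subsection gives lower bounds for all procedures.

\subsection{Local value and gradient estimation}

The critic bound uses two conditions, one on the Bellman operators and one on the data.

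\begin{assumption}\label{ass:holder}
There is $L>0$ such that $Q^\pi\in\cH^\beta(L)$ and $\cT^\pi f\in\cH^\beta(L)$ for every stationary policy $\pi$ and every sigmoid network $f$ with $\norm f_\infty\le2B_Q$.
\end{assumption}

\begin{assumption}\label{ass:design}
The rollout policy $b_k$ is determined by the history before update $k$. Given this history, the tuples $(Z_i,R_i,S_i',A_i')$ of update $k$ are independent and identically distributed, with
\[
Z_i\sim\mu_k=(1-\gamma)\sum_{j\ge0}\gamma^j\lambda_d(P^{b_k})^j.
\]
\end{assumption}

For a dyadic cube $D$ of side $h$, let $m_k(D)$ be the smallest $\mu_k$-mass of its dyadic subcubes of side $2^{-j_0}h$. Here $j_0=j_0(\beta,d)$ is the integer in Lemma~\ref{lem:local}.

\begin{theorem}\label{thm:critic}
Under Assumptions~\ref{ass:holder} and~\ref{ass:design}, there are constants $L_1,C_1$ for which the following holds with probability at least $1-n^{-2}$, given the history before update $k$. The critic satisfies $\norm{\hQ_{k+1}}_{\cH^\beta}\le L_1$. On every dyadic cube $D$ of side $h\ge n^{-1/2}$, the error $E=\hQ_{k+1}-\cT^{\hpi_k}\hQ_k$ satisfies
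\begin{equation}\label{eq:critic}
\sup_D|E|+h\sup_D\norm{\nabla E}
\le C_1\biggl\{h^\beta+I^{-\beta}+\sqrt{\frac{\log n}{n_k\,m_k(D)}}\biggr\}.
\end{equation}
\end{theorem}

\begin{remark}
Assumption~\ref{ass:holder} is Assumption~4.1 of HKSY. They impose it with a fixed radius on a growing sequence of classes, whose union contains every sigmoid network bounded by $2B_Q$. Their Assumption~4.2 is the case $b_k=\hpi_k$, $n_k=n$ of Assumption~\ref{ass:design}. Bound \eqref{eq:critic} holds at all scales for one fitted network. It needs only a lower bound on the local mass of the design.
\end{remark}

\subsection{Greedy error of the Langevin actor}

The return depends on the actor through the expected value of its action. We bound this value directly, without a comparison to a Gibbs law.

\begin{theorem}\label{thm:actor}
Let $F:\cA\to\bR$ satisfy $\norm F_{\cH^\beta}\le L_1$. Take $\eta\le\min\{1,1/(d_aL_1)\}$ and $\delta=\eta/2$. From the warm start,
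\[
\max F-\bE F(A_M)\lesssim g^{-2}+M\sqrt\tau.
\]
If $F$ is $\rho$-strongly concave, then from any start,
\[
\max F-\bE F(A_M)\lesssim(1-\rho\eta)^M+M\sqrt\tau.
\]
\end{theorem}

\begin{proposition}[Uniform starts are logarithmically slow]\label{prop:cold}
There are a smooth $F:\cA\to\bR$ and $c>0$ with the following property. If $A_0$ is uniform on $\cA$, then for all $M\ge1$, all $\tau,\eta\in(0,1]$ and every microstep $\delta$,
\[
\max F-\bE F(A_M)\ge\frac{c}{\log(4M)}.
\]
\end{proposition}

\begin{remark}
In the MDP with mean reward $F(a)$ and uniform transitions, each $Q^\pi$ equals $F$ plus a constant. Given this exact critic and $\exp\{O(\log^2n)\}$ steps, the uniformly started actor of HKSY has return gap at least of order $(\log n)^{-2}$. No choice of temperature or step size gives it an algebraic rate.
\end{remark}

\subsection{End-to-end actor--critic error propagation}

The next condition is Assumption~4.8 of HKSY. Reachability, defined after it, is needed only in case (b) of the theorem.

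\begin{assumption}\label{ass:mdp}
The mean reward is continuous. The kernel $P$ has a jointly continuous density $p(s'\mid z)\le\overline p$, and $\rho_0$ has a density bounded by $\overline\rho$.
\end{assumption}

\begin{definition}[Reachability]
The MDP is \emph{reachable} if $\gamma>0$ and $\int p(s'\mid z)\,\lambda_d(\mathrm dz)\ge\underline p>0$ for all $s'\in\cS$.
\end{definition}

We use the calibration
\begin{equation}\label{eq:calib}
\begin{gathered}
K=\Bigl\lceil\frac{2\log n}{1-\gamma}\Bigr\rceil,\qquad
n_k\ge\frac n{(K-k)^2},\qquad g=\lceil\sqrt n\rceil,\\
\eta=2\delta=\min\{1,1/(d_aL_1)\},\qquad \tau=n^{-3},\qquad 1\le M\lesssim\log n.
\end{gathered}
\end{equation}
It allows $n_k=n$, as in HKSY. It also allows $n_k=\lceil n/(K-k)^2\rceil$, which uses at most $3n$ queries in total.

\begin{theorem}[End-to-end bound]\label{thm:main}
Let Assumptions~\ref{ass:holder}, \ref{ass:design} and~\ref{ass:mdp} hold, let the MDP have gap profile $(\kappa,\theta)$, and use \eqref{eq:calib}. Consider either of the following cases.
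\begin{enumerate}[label=\textup{(\alph*)}]
\item The rollout policies are arbitrary, for example $b_k=\hpi_k$, and
$h_n=(\log n/n)^{1/(2\beta+d)}$.
\item The MDP is reachable, $b_k$ is the inverse-gap policy, and
$h_n=(\log^2n/n)^{1/(2\beta+d_s+\kappa)}$.
\end{enumerate}
If $I\ge1/h_n$, then
\begin{equation}\label{eq:main}
\bE\{J(\pi^\star)-J(\hpi_K)\}\lesssim
\begin{cases}
h_n^{\beta+\theta},&\theta<\beta-2,\\
h_n^{2\beta-2}\log n,&\theta=\beta-2,\\
h_n^{2\beta-2},&\theta>\beta-2.
\end{cases}
\end{equation}
The return gap itself obeys the same bound with probability at least $1-1/n$.
\end{theorem}

\begin{remark}
With inverse-gap rollouts and $I=\lceil n^{1/(2\beta+d_s)}\rceil$, one procedure satisfies every applicable bound. It does not use $\kappa$, $\theta$, $C_0$ or $\underline p$. For case (a) alone, $I=\lceil n^{1/(2\beta+d)}\rceil$ suffices. This network has constant depth and $O(n^{d/(2\beta+d)})$ parameters, so it is smaller than that of HKSY.

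Reachability enters only through the inequality $\mu_k\gtrsim\lambda_\cS\otimes b_k$. It can be dropped if the learner may draw the first action after a reset from $b_k$, as it can with a generative model.
\end{remark}

\begin{corollary}[Multimodal return rates]\label{cor:multi}
Let Assumptions~\ref{ass:holder}, \ref{ass:design} and~\ref{ass:mdp} hold, and use the settings of Theorem~\ref{thm:main}. In case (a), with no further condition,
\[
\bE\{J(\pi^\star)-J(\hpi_K)\}\lesssim(\log n/n)^{\frac\beta{2\beta+d}}.
\]
Suppose in addition that finitely many Lipschitz maps $a_i:\cS\to\cA$ satisfy
\begin{equation}\label{eq:modes}
\begin{gathered}
\Delta(s,a)\gtrsim\min_i\bigl\{\Delta(s,a_i(s))+\norm{a-a_i(s)}^2\bigr\}
\quad\text{for all }s,a,\\
\lambda_\cS\{s:0<\Delta(s,a_i(s))\le u\}\lesssim u
\quad\text{for all $i$ and $u>0$}.
\end{gathered}
\end{equation}
Then the MDP has profile $(0,\beta)$, and
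\begin{equation}\label{eq:fast}
\bE\{J(\pi^\star)-J(\hpi_K)\}\lesssim
\begin{cases}
(\log n/n)^{\frac{2(\beta-1)}{2\beta+d}}&\text{in case (a)},\\
(\log^2n/n)^{\frac{2(\beta-1)}{2\beta+d_s}}&\text{in case (b)}.
\end{cases}
\end{equation}
\end{corollary}

\begin{corollary}[Strongly concave return rates]\label{cor:concave}
Let Assumptions~\ref{ass:holder}, \ref{ass:design} and~\ref{ass:mdp} hold, and let $Q^\star(s,\cdot)$ be $2\rho$-strongly concave for every $s$. Then the MDP has profile $(0,\beta)$, and \eqref{eq:fast} holds with the settings of Theorem~\ref{thm:main}. It remains true if $g$ is a sufficiently large constant and $M=\lceil\log n/(\rho\eta)\rceil$. An actor call then costs $O(\log n)$ evaluations of the critic or its gradient.
\end{corollary}

\begin{remark}
Condition \eqref{eq:modes} lets the best mode change with the state, so the optimal policy may jump. Maximizers on the boundary of $\cA$ are allowed in both corollaries.

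HKSY assume strong concavity of all their fitted critics and of all $Q^{\hpi_k}$. If this holds for all $n$, it implies the hypothesis of Corollary~\ref{cor:concave}. Indeed, their return bound with initial law $P(\cdot\mid z)$ gives $\bE Q^{\hpi_K}(z)\to Q^\star(z)$, and strong concavity passes to averages and pointwise limits.

The exponent in case (a) of \eqref{eq:fast} exceeds that of \eqref{eq:old2} by a factor greater than $(d_a+2)/2$. For $\beta=3$ and $d_s=d_a=2$, the exponent of \eqref{eq:old2} is $0.15$, while those of \eqref{eq:fast} are $0.4$ and $0.5$.
\end{remark}

\subsection{Minimax lower bounds}

A \emph{procedure} observes $N$ triples $(Z,R,S')$ in sequence and returns a stationary policy $\hpi$. Each query follows the reset design of Assumption~\ref{ass:design}, with a rollout policy that may depend on all earlier observations. The \emph{minimax gap} of a class of MDPs is the infimum over procedures of the supremum over the class of $\bE\{J(\pi^\star)-J(\hpi)\}$.

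\begin{theorem}\label{thm:lower}
Fix $\beta>2$, $d_s,d_a\ge1$, $\gamma\in(0,1)$, $\kappa\in[0,d_a]$ and $\theta\in[0,\beta-2]$. The constants in our conditions can be fixed, independently of $N$, so that the following bounds hold for large $N$. All classes consist of MDPs satisfying Assumptions~\ref{ass:holder} and~\ref{ass:mdp}.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For profile $(\kappa,\theta)$, the minimax gap is $\gtrsim N^{-(\beta+\theta)/(2\beta+d)}$. If $\kappa>0$, it is $\gtrsim(\log N/N)^{(\beta+\theta)/(2\beta+d)}$.
\item For reachable MDPs with profile $(\kappa,\theta)$, it is $\gtrsim N^{-(\beta+\theta)/(2\beta+d_s+\kappa)}$.
\item For MDPs in which every $Q^\pi$ is $2\rho$-strongly concave in the action, it is $\gtrsim N^{-2(\beta-1)/(2\beta+d)}$. For the reachable ones among them, it is $\gtrsim N^{-2(\beta-1)/(2\beta+d_s)}$.
\end{enumerate}
\end{theorem}

\begin{remark}
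Take $(\kappa,\theta)=(d_a,0)$. Theorems~\ref{thm:main} and~\ref{thm:lower} show that the minimax gap under the basic conditions of HKSY has exact order $(\log N/N)^{\beta/(2\beta+d)}$. In all other cases of Theorem~\ref{thm:lower}, the upper and lower bounds agree at least up to logarithms. Part (c) also shows that reachability cannot be omitted from the second line of \eqref{eq:fast}. A state that no transition reaches is observed only with uniform actions.
\end{remark}

\section{Conclusion}

A multiscale minimax critic, a warm-started Langevin actor and inverse-gap rollouts attain the minimax return exponents in the reset model. When all states are reached, the actions enter the exponent only through the size and sharpness of the near-optimal set.

The results have limits. As in HKSY, the critic solves a global optimization problem, and we do not bound its training cost. Our penalty is the full H\"older norm, whereas theirs uses sampled action derivatives. In the multimodal case the grid performs the global search, at a cost exponential in $d_a$, and we do not claim that the actor approximates a Gibbs law. The dependence on $\gamma$ is not optimized. Finally, we have no matching lower bound for reachable problems with both $\kappa>0$ and $\theta>\beta-2$.

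\section*{Appendix}
Appendices~\ref{app:related} and~\ref{app:alg} contain the related work and the algorithm. Appendices~\ref{app:critic}--\ref{app:lower} prove the results of Section~\ref{sec:theory} in order. Appendix~\ref{app:aux} records the auxiliary results. The only result of HKSY used in the proofs is their approximation lemma.

\appendix
\section{Related work}\label{app:related}

\paragraph{Smooth MDPs with continuous actions.}
The model, the reset design and the reflected macrostep are those of \citet{huang2026}. The subtractive loss goes back to \citet{antos2008}. Frozen targets make our recursion a form of fitted value iteration \citep{munos2008}. The exponent $\beta/(2\beta+d)$ is not new in itself: \citet{maran2024} obtain it for finite-horizon smooth MDPs with a generative model. \citet{haussmann2026} study fitted Q-iteration with adaptive data. For classes of polylogarithmic entropy and action smoothness $\beta\le2$, they obtain the optimal exponent $\beta/(2\beta+d_a)$.

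\paragraph{Fast rates from margins and growth.}
\citet{hu2021} prove fast rates under a margin condition for finitely many actions. \citet{wang2026} treat continuous actions under growth and margin-mass conditions, given an estimator of $Q^\star$ that is uniformly $n^{-1/2}$-accurate. Condition (G2) is a scale-dependent variant of their condition with quadratic growth. Step~3 in Appendix~\ref{app:main} follows their greedy-stability argument. Case (a) of Theorem~\ref{thm:main} combines that argument with our critic bound. Case (b) needs more, because it does not rest on a uniformly accurate critic.

\paragraph{Adaptive sampling.}
Zooming and near-optimality dimensions are due to \citet{kleinberg2008} and \citet{bubeck2011}. They govern regret in Lipschitz MDPs \citep{cao2020,sinclair2021}. In problems without states, \citet{polyak1990} found the exponent $(\beta-1)/\beta$ under strong concavity, which is the second line of \eqref{eq:fast} at $d_s=0$. Also without states, \citet{wang2018} obtained rates for smooth multimodal functions that depend on the level sets, and separated adaptive from passive sampling. For concave contextual bandits, \citet{li2019} and \citet{akhavan2024} prove regret exponents free of the action dimension, using context smoothness of order at most one. Our rollout weights adapt the inverse-gap weighting of \citet{abe1999} and \citet{foster2020}. We know of no earlier result that gives the exponents of Theorem~\ref{thm:main}(b) for MDPs, or the two-parameter lower bounds.

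\paragraph{Multiscale estimation and metastability.}
Controlling residual averages over all cubes together with a smoothness norm is an idea of Nemirovski; see \citet{nemirovski2000}. Lemma~\ref{lem:local}(b) is the device behind it. \citet{imaizumi2023} obtains sup-norm rates for neural regression from a different adversarial loss. Proposition~\ref{prop:cold} is a discrete-time instance of the metastability studied in simulated annealing \citep{holley1989}.

Table~\ref{tab:rates} compares the return exponents with those of HKSY.

\begin{table}[ht]
\centering\small
\caption{Exponent $e$ in the return gap $n^{-e}$, ignoring logarithms.}\label{tab:rates}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccc}
\toprule
Class&HKSY&Theorem~\ref{thm:main}(a)&Theorem~\ref{thm:main}(b)\\
\midrule
General&$0$&$\frac\beta{2\beta+d}$&$\frac\beta{2\beta+d}$\\
Profile $(\kappa,\theta)$, $\theta\le\beta-2$&$0$&$\frac{\beta+\theta}{2\beta+d}$&$\frac{\beta+\theta}{2\beta+d_s+\kappa}$\\
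Nondegenerate modes&$0$&$\frac{2(\beta-1)}{2\beta+d}$&$\frac{2(\beta-1)}{2\beta+d_s}$\\
Strongly concave&$\frac2{2\beta+d}\max\{\frac\beta{d_a+2},\frac{\beta-1}{d_a+1}\}$&$\frac{2(\beta-1)}{2\beta+d}$&$\frac{2(\beta-1)}{2\beta+d_s}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Actor--critic algorithm}\label{app:alg}

Set $\hQ_0=0$. For $k=0,\dots,K-1$:
\begin{enumerate}
\item Define $\hpi_k$ from $\hQ_k$ as in Section~\ref{sec:actor}. Let $b_k$ be the inverse-gap policy of Section~\ref{sec:rollout}, or any policy in case (a).
\item Repeat $n_k$ times, independently. Draw $T$ with $\Pr(T=j)=(1-\gamma)\gamma^j$ for $j\ge0$. Start from $\lambda_d$, follow $b_k$ for $T$ transitions, and query the pair reached.
\item Form the targets \eqref{eq:target} and fit $\hQ_{k+1}$ by \eqref{eq:criterion}.
\end{enumerate}
Return the actor $\hpi_K$ defined by $\hQ_K$.

\section{Proofs for Local Value and Gradient Estimation}\label{app:critic}

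\begin{lemma}\label{lem:local}
There are an integer $j_0$ and a constant $C$, depending only on $(\beta,d)$, with the following properties. Let $E\in\cH^\beta(L')$ and let $D$ be a dyadic cube of side $h$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For $j=1,2$ and every $z\in[0,1]^d$ within distance $h$ of $D$,
\[
h^j\norm{\nabla^jE(z)}\le C\Bigl(\sup_D|E|+L'h^\beta\Bigr).
\]
\item There are a sign $\varsigma$ and a dyadic subcube $D'\subset D$ of side $2^{-j_0}h$ such that $\varsigma E\ge\frac12\sup_D|E|-CL'h^\beta$ on $D'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T$ be the Taylor polynomial of $E$ of degree $r\ge2$ at the center of $D$. Within distance $h$ of $D$, and for $j=0,1,2$,
\[
h^j\norm{\nabla^j(E-T)}\lesssim L'h^\beta,\qquad
h^j\norm{\nabla^jT}\lesssim\sup_D|T|.
\]
The first bound is Taylor's theorem. The second follows by rescaling $D$ to the unit cube, since all norms on polynomials of degree at most $r$ are equivalent. Together they give (a).

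For (b), choose $D'$ whose closure contains a maximizer of $|T|$ over the closure of $D$. By the gradient bound, the oscillation of $T$ on $D'$ is at most $C2^{-j_0}\sup_D|T|$. For large $j_0$ this is at most $\frac12\sup_D|T|$. Hence $\varsigma T\ge\frac12\sup_D|T|$ on $D'$ for some sign $\varsigma$. Replacing $T$ by $E$ costs $O(L'h^\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critic}]
Condition on the history. Put $\overline Q=\cT^{\hpi_k}\hQ_k$ and $\xi_i=Y_i-\overline Q(Z_i)$. We have $|Y_i|\le R_{\max}+2\gamma B_Q\le2B_Q$. Given the queries, the $\xi_i$ are therefore independent, centered and bounded. Let $\bar\xi_D$ be their average over the queries in $D$.

There are at most $2n^d$ dyadic cubes of side at least $1/n$. Apply Hoeffding's inequality, the multiplicative Chernoff bound, and a union bound. With probability at least $1-n^{-2}$, all these cubes satisfy
\begin{equation}\label{eq:event}
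n_D\bar\xi_D^2\le C\log n,\qquad\text{and}\qquad
n_D\ge\tfrac12n_k\mu_k(D)\ \text{ whenever }\ n_k\mu_k(D)\ge C\log n.
\end{equation}
We work on this event.

By Assumption~\ref{ass:holder} and Lemma~\ref{lem:approx}, some $q\in\cF_I$ has $\norm{q-\overline Q}_\infty\lesssim I^{-\beta}$ and $\norm q_{\cH^\beta}\lesssim1$. For this network,
\[
n_D\bar e_D(q)^2\le2n_D\norm{q-\overline Q}_\infty^2+2n_D\bar\xi_D^2
\lesssim n_DI^{-2\beta}+\log n.
\]
Thus $\Phi_k(q)\lesssim1$, and so $\Phi_k(\hQ_{k+1})\lesssim1$. The penalty term gives $\norm{\hQ_{k+1}}_{\cH^\beta}\le L_1$. For every cube of side at least $1/n$ with $n_D\ge1$, the other term gives
\begin{equation}\label{eq:avg}
\biggl|\frac1{n_D}\sum_{Z_i\in D}E(Z_i)\biggr|
=|\bar e_D(\hQ_{k+1})+\bar\xi_D|
\lesssim I^{-\beta}+\sqrt{\frac{\log n}{n_D}}.
\end{equation}

Now let $D$ have side $h\ge n^{-1/2}$. If $n_km_k(D)<C\log n$, the bound on $\sup_D|E|$ follows from $|E|\le4B_Q$. Otherwise, take the subcube $D'$ of Lemma~\ref{lem:local}(b), with $L'=L+L_1$. Its side is at least $1/n$ for $n\ge n_0$, and $n_{D'}\ge n_km_k(D)/2$ by \eqref{eq:event}. Average the inequality of that lemma over the queries in $D'$ and apply \eqref{eq:avg} to $D'$. This bounds $\sup_D|E|$ as claimed. Lemma~\ref{lem:local}(a) then bounds the gradient.
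\end{proof}

\section{Proofs for the Greedy Error of the Langevin Actor}\label{app:actor}

\begin{proof}[Proof of Theorem~\ref{thm:actor}]
Let $T(a)=\operatorname{proj}_\cA\{a+\eta\nabla F(a)\}$. Without noise, the two microsteps move each coordinate twice in the same direction, so together they equal $T$. Projection is nonexpansive, and therefore
\begin{equation}\label{eq:noise}
\bE\norm{A_{j+1}-T(A_j)}\lesssim\sqrt\tau.
\end{equation}
The projection satisfies $\langle\nabla F(a),T(a)-a\rangle\ge\norm{T(a)-a}^2/\eta$. Also $\norm{\nabla^2F}\le d_aL_1\le1/\eta$. Taylor's theorem gives $F(T(a))\ge F(a)$. Since $F$ is Lipschitz, \eqref{eq:noise} yields $\bE F(A_M)\ge F(A_0)-CM\sqrt\tau$.

Let $a^*$ maximize $F$, and let $a'$ be a nearest grid point. Each coordinate of $a^*$ that equals $0$ or $1$ is shared by $a'$. In every other coordinate, the partial derivative of $F$ vanishes at $a^*$. Hence $\langle\nabla F(a^*),a'-a^*\rangle=0$, and $F(A_0)\ge F(a')\ge\max F-Cg^{-2}$. This proves the first bound.

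Under strong concavity, the spectrum of $\mathrm{Id}+\eta\nabla^2F$ lies in $[0,1-\rho\eta]$. So $T$ is a $(1-\rho\eta)$-contraction, and it fixes $a^*$. By \eqref{eq:noise}, $\bE\norm{A_M-a^*}\lesssim(1-\rho\eta)^M+M\sqrt\tau$. The second bound follows because $F$ is Lipschitz.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cold}]
Choose a smooth $F_0$ on $[0,1]$ with $F_0'=-1$ on $[0,1/2]$, a unique maximizer at $3/4$, and $F_0''(3/4)<0$. Let $F(a)=\epsilon F_0(a_1)$, where $0<\epsilon\le1/16$ is fixed below.

The first coordinate of the chain evolves on its own. We embed it in a process $Y_t$. On the $j$th macrostep, $\mathrm dY_t=\epsilon F_0'(Y_{j\eta})\dd t+\sqrt{2\tau}\dd W_t$ for a Brownian motion $W$, and $Y$ is projected onto $[0,1]$ at each multiple of $\delta$.

\emph{Step 1: the gap is at least of order $\tau$.}
Take a smooth $\varphi:\bR\to[0,\infty)$ that equals $(y-3/4)^2$ near $3/4$, is positive elsewhere, and is constant on each of $(-\infty,0]$ and $[1,\infty)$. On $\bR$ we have $(\varphi')^2\le C\varphi$ and $\varphi''\ge2-C\varphi$. On $[0,1]$ we have $(F_0')^2\le C\varphi$ and $\max F_0-F_0\ge c\varphi$.

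Projection does not change $\varphi(Y_t)$. By It\^o's formula and Young's inequality, $u(t)=\bE\varphi(Y_t)$ therefore satisfies
\[
u'(t)\ge2\tau-C'u(t)-C'\epsilon^2u(j\eta)
\]
almost everywhere on the $j$th macrostep. The constant $C'$ does not depend on $\epsilon$, and we enlarge it so that $C'\ge2/u(0)$. Integration gives $u((j+1)\eta)\ge\Lambda(u(j\eta))$, where
\[
\Lambda(x)=e^{-C'\eta}x+(1-e^{-C'\eta})(2\tau/C'-\epsilon^2x).
\]
Fix $\epsilon$ with $\epsilon^2\le e^{-C'}$. Then $\Lambda$ is nondecreasing, and its fixed point $2\tau/\{C'(1+\epsilon^2)\}$ is at most $u(0)$. Hence $u(M\eta)\gtrsim\tau$, and so $\max F-\bE F(A_M)\gtrsim\tau$.

\emph{Step 2: a low temperature traps the chain.}
Put $X_t=\sqrt{2\tau}W_t-\epsilon t$. Suppose that $Y_0\le1/4$, and let $v\le M\eta$ be the first multiple of $\delta$ with $Y_v>1/2$. Let $t$ be the last earlier multiple of $\delta$ with $Y_t=0$, or $t=0$ if there is none. On $(t,v]$ the drift is $-\epsilon$ and no projection at $0$ occurs. Hence $X_v-X_t\ge1/4$.

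With $i=\lfloor t\rfloor\in\{0,\dots,M-1\}$, it follows that
\[
\sup_{w\ge i}(X_w-X_i)\ge\tfrac18
\qquad\text{or}\qquad
\sqrt{2\tau}\sup_{i\le w\le i+1}(W_i-W_w)\ge\tfrac1{16}.
\]
By the exponential martingale inequality, each of these events has probability at most $e^{-c'/\tau}$ for a constant $c'>0$. If $\tau\le c'/\log(4M)$, their union over $i$ has probability at most $1/2$. Then $Y_{M\eta}\le1/2$ with probability at least $1/8$, and the gap is at least a constant. If $\tau>c'/\log(4M)$, Step~1 gives the claim.
\end{proof}

\section{Proofs for End-to-End Actor--Critic Error Propagation}\label{app:main}

Since $Q^\star=Q^{\pi^\star}\in\cH^\beta(L)$, the gap $\Delta$ is Lipschitz. Also $0\le\Delta\le2B_Q$. Call the critic $\hQ_k$ \emph{$\epsilon$-accurate} if $|\hQ_k-Q^\star|\le\epsilon+\Delta/2$ everywhere. Equivalently,
\begin{equation}\label{eq:sandwich}
V^\star(s)-\epsilon-\tfrac32\Delta(s,a)\le\hQ_k(s,a)\le V^\star(s)+\epsilon-\tfrac12\Delta(s,a).
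\end{equation}
The first lemma shows that an accurate critic sends enough queries to every competitive cube.

\begin{lemma}\label{lem:mass}
In case (b), let $\hQ_k$ be $\epsilon$-accurate with $\epsilon\ge1/n$, and let $x\ge1$. If a dyadic cube $D$ of side $h\ge n^{-1/2}$ satisfies $\max\{\epsilon,\Delta(D)\}\le xh^\beta$, then
\[
m_k(D)\gtrsim x^{-2d_a}\,h^{d_s+\kappa}/\log n.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:sandwich} and the Lipschitz property of $\Delta$, the inner maximum in \eqref{eq:weights} lies between $V^\star(s)-\epsilon-C/n$ and $V^\star(s)+\epsilon$. Each point of a cube $D'$ of side $h$ is within $O(1/n)$ of $D'\cap\mathbb G$. A second use of \eqref{eq:sandwich} gives
\begin{equation}\label{eq:gapest}
\tfrac12\Delta(D')-C\epsilon\le\widehat\Delta_k(D')\le\tfrac32\Delta(D')+C\epsilon.
\end{equation}
In particular, $w_k(D)\gtrsim x^{-d_a}$.

Write $D=X\times B$, and let $B'$ range over the action cubes of side $h$. We claim that for $y\ge1$,
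\begin{equation}\label{eq:count}
\#\{B':\Delta(X\times B')\le yh^\beta\}\lesssim y^{d_a/\beta}h^{-\kappa}.
\end{equation}
If $y^{1/\beta}h>1$, there are only $h^{-d_a}\le y^{d_a/\beta}$ cubes in all. Otherwise, let $t$ be the smallest dyadic scale with $t\ge y^{1/\beta}h$. Each counted cube $X\times B'$ lies in a cube of side $t$ whose gap is at most $t^\beta$. By (G1), the count is at most $C_0t^{-\kappa}(t/h)^{d_a}$. Since $h\le t<2y^{1/\beta}h$, this proves \eqref{eq:count}.

Group the cubes $B'$ by the integer $i\ge0$ for which $1+\widehat\Delta_k(X\times B')/h^\beta\in[2^i,2^{i+1})$. By \eqref{eq:gapest}, the cubes in group $i$ have $\Delta(X\times B')\lesssim2^ixh^\beta$. Hence
\[
\sum_{B'}w_k(X\times B')\lesssim\sum_{i\ge0}2^{-id_a}(2^ix)^{d_a/\beta}h^{-\kappa}\lesssim x^{d_a}h^{-\kappa}.
\]
The scale $h$ is drawn with probability of order $1/\log n$. So for each $s\in X$, the density of $b_k(\cdot\mid s)$ on $B$ is $\gtrsim x^{-2d_a}h^{\kappa-d_a}/\log n$.

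Finally, the term $j=1$ in Assumption~\ref{ass:design} gives $\mu_k\ge(1-\gamma)\gamma\underline p\,(\lambda_\cS\otimes b_k)$. Integrating over a subcube of $D$ of volume $(2^{-j_0}h)^d$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event that Theorem~\ref{thm:critic} holds at all $K$ updates. It has probability at least $1-Kn^{-2}\ge1-1/n$. The return gap is at most $2B_Q$, and $h_n^{2\beta-2}\ge1/n$. It therefore suffices to prove the bound on this event.

Define the greedy error
\[
\zeta_k=\sup_s\Bigl\{\max_a\hQ_k(s,a)-\int\hQ_k(s,a)\,\hpi_k(\mathrm da\mid s)\Bigr\}.
\]
Theorem~\ref{thm:actor} and \eqref{eq:calib} give
\begin{equation}\label{eq:zeta}
\zeta_k\lesssim1/n\qquad\text{for }k_0\le k\le K,
\end{equation}
with $k_0=0$. For later use, the rest of the proof uses only \eqref{eq:zeta}, with an arbitrary constant $k_0$.

\emph{Step 1: one update.}
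Suppose that $\hQ_k$ is $\epsilon$-accurate, where $k_0\le k<K$ and $\epsilon\ge1/n$. By \eqref{eq:sandwich}, $|\max_a\hQ_k(s,a)-V^\star(s)|\le\epsilon$ for all $s$. The optimality equation then gives
\[
\norm{\cT^{\hpi_k}\hQ_k-Q^\star}_\infty\le\gamma(\epsilon+\zeta_k)\le\gamma\epsilon+h_n^\beta.
\]
Let $x\ge1$, and let $D$ be a dyadic cube of side $h\ge h_n$ with $\max\{\epsilon,\Delta(D)\}\le xh^\beta$. Note that $h_n\ge n^{-1/2}$. In case (a), $\mu_k\ge(1-\gamma)\lambda_d$ gives $m_k(D)\gtrsim h_n^d$. In case (b), Lemma~\ref{lem:mass} applies. By the definition of $h_n$, both cases give
\[
\frac{\log n}{n_km_k(D)}\lesssim x^{2d_a}(K-k)^2h_n^{2\beta}.
\]
Since $I^{-\beta}\le h_n^\beta$, Theorem~\ref{thm:critic} yields
\begin{equation}\label{eq:onestep}
\sup_D|\hQ_{k+1}-Q^\star|\le\gamma\epsilon+C_1h^\beta+C_2x^{d_a}(K-k)h_n^\beta.
\end{equation}
Here $C_2\ge1$, and neither $C_1$ nor $C_2$ depends on $x$.

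\emph{Step 2: induction.}
Set
\[
c_1=\min\Bigl\{\frac{1-\gamma}{2C_1},\frac1{4B_Q}\Bigr\},\qquad
x=\frac{2^\beta}{c_1},\qquad \bar\gamma=\frac{1+\gamma}2,
\]
where we may assume $C_1\ge1$, so that $x\ge1$. Define
\[
\epsilon_{k_0}=3B_Q,\qquad
\epsilon_{k+1}=\bar\gamma\epsilon_k+C_2x^{d_a}(K-k)h_n^\beta.
\]
Since $Kh_n^\beta\to0$, we have $xh_n^\beta\le\epsilon_k\le4B_Q$ for $k_0\le k\le K$ and $n\ge n_0$.

We claim that $\hQ_k$ is $\epsilon_k$-accurate. At $k=k_0$ this follows from $|\hQ_k|\le2B_Q$. Assume it at some $k<K$. Fix a point $z$, and put $y=\max\{\epsilon_k,\Delta(z)\}$. Since $c_1y\le1$, some dyadic scale $h$ satisfies $h^\beta\le c_1y<(2h)^\beta$. Then $xh_n^\beta\le y<xh^\beta$. So $h\ge h_n$, and \eqref{eq:onestep} applies to the cube of side $h$ that contains $z$. Moreover,
\[
C_1h^\beta\le\frac{1-\gamma}2\{\epsilon_k+\Delta(z)\}.
\]
Hence $|\hQ_{k+1}-Q^\star|(z)\le\epsilon_{k+1}+\Delta(z)/2$, which proves the claim.

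The choice of $K$ gives $\bar\gamma^K\le1/n$. Unrolling the recursion,
\begin{equation}\label{eq:epsK}
\epsilon_{K-1}+\epsilon_K\lesssim\bar\gamma^{K-1-k_0}+h_n^\beta\sum_{i\ge0}(i+2)\bar\gamma^i\lesssim h_n^\beta.
\end{equation}

\emph{Step 3: from accuracy to the gap.}
Let $h$ be the dyadic scale in $[h_n,2h_n)$, and let $E=\hQ_K-Q^\star\in\cH^\beta(L+L_1)$. Fix $(s,a)$, and let $a^*$ be an optimal action at distance $\varrho=\varrho(s,a)$ from $a$.

The cube $D$ of side $h$ that contains $(s,a^*)$ has $\Delta(D)=0$. By \eqref{eq:epsK}, we may apply \eqref{eq:onestep} to $D$ with $k=K-1$ and a constant value of $x$. This gives $\sup_D|E|\lesssim h^\beta$. By Lemma~\ref{lem:local}(a), $\norm{\nabla E}\lesssim h^{\beta-1}$ within distance $h$ of $(s,a^*)$. Use this gradient bound if $\varrho\le h$, and use $\epsilon_K$-accuracy if $\varrho>h$. In both cases,
\[
E(s,a)-E(s,a^*)\le\tfrac12\Delta(s,a)+Ch^{\beta-1}\min\{h,\varrho\}.
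\]
Put $\Gamma(s,a)=\max_{a'}\hQ_K(s,a')-\hQ_K(s,a)$. Since $\Delta(s,a)\le\Gamma(s,a)+E(s,a)-E(s,a^*)$, we obtain
\begin{equation}\label{eq:key}
\Delta(s,a)\le2\Gamma(s,a)+Ch^{\beta-1}\min\{h,\varrho\}.
\end{equation}

If $s\notin\cS_t$ for a dyadic scale $t\ge h$, then (G2) gives $\min\{h,\varrho\}\le\{C_0t^{2-\beta}\Delta(s,a)\}^{1/2}$. Young's inequality turns \eqref{eq:key} into
\begin{equation}\label{eq:key2}
\Delta(s,a)\le4\Gamma(s,a)+Ch^{2\beta-2}t^{2-\beta}.
\end{equation}
With $t=h$, inequality \eqref{eq:key2} holds at every state, directly from \eqref{eq:key}.

\emph{Step 4: integration.}
Let $t(s)$ be the largest dyadic scale $t\ge h$ with $s\notin\cS_t$, or $t(s)=h$ if there is none. Then \eqref{eq:key2} holds with $t=t(s)$. If $t(s)=t<1$, then $s\in\cS_{2t}$. Hence $\lambda_\cS\{s:t(s)=t\}\lesssim t^\theta$ for every $t$.

By Assumption~\ref{ass:mdp}, each occupancy measure has density at most $\max\{\overline p,\overline\rho\}$. Also $\int\Gamma(s,a)\,\hpi_K(\mathrm da\mid s)\le\zeta_K$. Identity \eqref{eq:pd} therefore gives
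\[
J(\pi^\star)-J(\hpi_K)\lesssim\frac1n+h^{2\beta-2}\sum_{\text{dyadic }t\in[h,1]}t^{\theta-(\beta-2)}.
\]
The sum has order $h^{\theta-(\beta-2)}$, $\log n$ or $1$ in the three cases of \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:multi}]
The first bound is Theorem~\ref{thm:main} with the profile $(d_a,0)$.

Assume \eqref{eq:modes}. If $\Delta(s,a)\le t^\beta\le t^2$, then $a$ is within $Ct$ of some $a_i(s)$. Each $a_i$ varies by $O(t)$ on a state cube of side $t$, so (G1) holds with $\kappa=0$.

Let $\cS_t$ be the set of states at which $0<\Delta(s,a_i(s))\le t^\beta$ for some $i$. It has measure $O(t^\beta)$. Outside it, each $a_i(s)$ is optimal or has gap above $t^\beta$. Hence $\Delta\gtrsim\min\{t^\beta,\varrho^2\}\ge t^{\beta-2}\min\{t,\varrho\}^2$ there. This is (G2) with $\theta=\beta$, and Theorem~\ref{thm:main} gives \eqref{eq:fast}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:concave}]
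Let $a^\star(s)$ be the unique maximizer. Strong concavity and first-order optimality give $\Delta(s,a)\ge\rho\norm{a-a^\star(s)}^2$. So (G2) holds with $\cS_t=\emptyset$.

Let $s$ and $s'$ lie in the closure of one state cube of side $t$, and suppose $\Delta(s',a)\le t^\beta$. The mixed second derivatives of $Q^\star$ are bounded, so
\[
\rho\norm{a-a^\star(s)}^2\le Q^\star(s,a^\star(s))-Q^\star(s,a)
\le\Delta(s',a)+Ct\norm{a-a^\star(s)}.
\]
Thus $\norm{a-a^\star(s)}\lesssim t$, which gives (G1) with $\kappa=0$. Theorem~\ref{thm:main} now yields \eqref{eq:fast}.

It remains to verify \eqref{eq:zeta} when $g$ is constant. We work on the same event as before. Apply Theorem~\ref{thm:critic} with $h\asymp(\log n/n)^{1/(2\beta+d)}$ and $m_k(D)\gtrsim h^d$. It gives $\norm{\hQ_{k+1}-\cT^{\hpi_k}\hQ_k}_\infty=o(1)$, uniformly in $k$. Put $e_k=\norm{\hQ_k-Q^\star}_\infty$. The first bound of Theorem~\ref{thm:actor} gives $e_{k+1}\le\gamma e_k+Cg^{-2}+o(1)$, so
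\[
e_k\lesssim\gamma^k+g^{-2}+o(1).
\]
By Lemma~\ref{lem:local}(a), $\norm{\nabla^2(\hQ_k-Q^\star)}\lesssim t^{-2}e_k+t^{\beta-2}$ everywhere, for every dyadic scale $t$. Choose $t$ small, and then choose the constants $g$, $k_0$ and $n_0$ large. This makes the Hessian error at most $\rho$ for $k\ge k_0$. These critics are then $\rho$-strongly concave in the action, and the second bound of Theorem~\ref{thm:actor} gives \eqref{eq:zeta}.
\end{proof}

\section{Proofs for the Minimax Lower Bounds}\label{app:lower}

We first reduce to a testing problem on each state cell, in the manner of Assouad and Fano \citep[Chapter~2]{tsybakov2009}. We then construct two families of rewards.

\subsection{Reduction to testing}

All instances have $\rho_0=\lambda_\cS$ and rewards in $\{-1,1\}$. The next state is independent of the query and the reward. Its density is one of
\[
p^{\rm all}(s)=1,\qquad p^{\rm half}(s)=8(s_1-\tfrac12)_+.
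\]
The first choice gives a reachable MDP.

In any dimension, let $\phi(y)=(1-4\norm y^2)_+^{r+2}$. This function is $C^{r+1}$ and vanishes for $\norm y\ge1/2$. On its support, $1-\phi(y)\ge4\norm y^2$. For small $h>0$ and $\sigma\in(0,1/4]$, put
\[
\mathcal C=\{c\in h\mathbb Z^{d_s}\cap\cS:c_1\le\sigma\},\qquad
\psi_c(s)=2\phi\Bigl(\frac{s-c}h\Bigr),
\]
\[
X_c=\{s\in\cS:\psi_c(s)\ge\tfrac32,\ s_1\le\sigma\}.
\]
The sets $X_c$ are disjoint and have positive measure. For a small constant $c'>0$, their union contains every $s\in\cS$ with $s_1\le\sigma$ whose coordinates all lie in $h\mathbb Z+[0,c'h]$. Hence $\sum_c\lambda_\cS(X_c)\gtrsim\sigma$.

The mean rewards are indexed by $v\in\{1,\dots,m\}^{\mathcal C}$, with $m\ge2$:
\begin{equation}\label{eq:family}
f_v(s,a)=c_0\Bigl\{f_0(s,a)+h^\beta\sum_{c\in\mathcal C}\psi_c(s)\chi_{v_c}(a)\Bigr\}.
\end{equation}
In both families, $\norm{f_0}_{\cH^\beta}\lesssim1$ and $\sum_{i=1}^m\chi_i^2\le2$. Each $\chi_i$ is supported in a cube of side $h$, and its derivatives of order $j\le r+1$ are $O(h^{-j})$.

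The second term of \eqref{eq:family} then has derivatives of order $j\le r+1$ of size $O(h^{\beta-j})$. Treating distances below and above $h$ separately gives $\norm{f_v}_{\cH^\beta}\lesssim1$. We choose the constant $c_0>0$ so that $|f_v|\le1/2$, also when one summand is deleted.

Each $Q^\pi$, and each $\cT^\pi f$ with $\norm f_\infty\le2B_Q$, equals $f_v$ plus a bounded constant. So Assumptions~\ref{ass:holder} and~\ref{ass:mdp} hold uniformly in $h$ and $v$, and $\Delta(s,a)=\max_{a'}f_v(s,a')-f_v(s,a)$.

\begin{lemma}\label{lem:reduction}
Suppose there are disjoint sets $B_1,\dots,B_m\subset\cA$ and $\Delta_0>0$ such that, in every model $v$, we have $\Delta(s,a)\ge\Delta_0$ for $s\in X_c$ and $a\notin B_{v_c}$. Suppose also that, for a sufficiently small constant $c''$, either
\begin{enumerate}[label=\textup{(\roman*)}]
\item the transition density is $p^{\rm all}$ and $Nh^{2\beta+d_s}\le c''m$, or
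\item the transition density is $p^{\rm half}$ and $Nh^{2\beta+d}\le c''\log m$.
\end{enumerate}
Then every procedure has expected return gap $\gtrsim\sigma\Delta_0$ in some model $v$.
\end{lemma}

\begin{proof}
Let $\Xi_{c,i}$ be the average of $\hpi(B_i\mid s)$ over $s\in X_c$. Then $\sum_i\Xi_{c,i}\le1$. Since $d_{\hpi}\ge(1-\gamma)\lambda_\cS$, identity \eqref{eq:pd} gives
\begin{equation}\label{eq:assouad}
J(\pi^\star)-J(\hpi)\ge\Delta_0\sum_c\lambda_\cS(X_c)(1-\Xi_{c,v_c}).
\end{equation}

Fix $c$ and all other coordinates of $v$. Let $P_i$ be the law of the observations and the internal randomness of the procedure when $v_c=i$. Let $P_0$ be this law when the summand $c$ is deleted from \eqref{eq:family}. Given the past, the query has the same law in all these models. Two laws on $\{-1,1\}$ with means $x,x'\in[-1/2,1/2]$ have relative entropy at most $\frac43(x-x')^2$. By the chain rule, $\KL(P_0\|P_i)$ and $\KL(P_i\|P_0)$ are therefore at most a constant times
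\[
h^{2\beta}\,\bE\sum_{l=1}^N\psi_c(S_l)^2\chi_i(A_l)^2,
\]
where $(S_l,A_l)$ is the $l$th query and the expectation is under $P_0$ or $P_i$, respectively.

In case (i), each $S_l$ is uniform. Hence $\sum_i\KL(P_0\|P_i)\lesssim Nh^{2\beta+d_s}$. In case (ii), the support of $\psi_c$ lies in $\{s_1\le1/2\}$. There the query law equals $(1-\gamma)\lambda_d$, whatever the rollout policy. Hence both divergences are $\lesssim Nh^{2\beta+d}$ for each $i$.

Apply Lemma~\ref{lem:test}, using its second condition in case (ii) when $m\ge4$ and its first condition otherwise. It gives $m^{-1}\sum_i\bE_{P_i}\Xi_{c,i}\le3/4$. Averaging \eqref{eq:assouad} over all $v$ proves the lemma.
\end{proof}

\subsection{The two reward families}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a) and (b)]
\emph{Step 1: construction.}
Let $q=\max\{3,\lfloor h^{-\kappa/d_a}/2\rfloor\}$ and $w=qh\le1/2$. Split $[0,w]^{d_a}$ into cubes $B_0,\dots,B_m$ of side $h$, with centers $x_0,\dots,x_m$. Then $m=q^{d_a}-1\asymp h^{-\kappa}$. Put
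\[
\sigma=h^\theta/4,\qquad
\chi_i(a)=\phi\Bigl(\frac{a-x_i}h\Bigr),\qquad
U(a)=\sum_{j=1}^{d_a}(a_j-w)_+^\beta,
\]
\[
f_0(s,a)=U(a)\{s_1-\sigma-\norm{a-\one}^2\}+h^\beta\chi_0(a),
\qquad\one=(1,\dots,1).
\]
Then $\norm{f_0}_{\cH^\beta}\lesssim1$ and $U_1:=U(\one)\asymp1$. Write $\Psi=\sum_c\psi_c\le2$.

At each state, three actions compete. The first is $a^{(1)}=x_0$. The second is $a^{(2)}=x_{v_c}$ if $\psi_c(s)>0$, and $a^{(2)}=x_1$ if there is no such $c$. The third is $a^{(3)}=\one$. The values of $f_v/c_0$ at these actions are
\[
H_1=h^\beta,\qquad H_2=h^\beta\Psi(s),\qquad H_3=U_1(s_1-\sigma).
\]
Let $H=\max_iH_i\ge h^\beta$.

If $a\notin[0,w]^{d_a}$, put $u=U(a)/U_1\in[0,1]$. Then
\begin{equation}\label{eq:outside}
H-f_v/c_0=(1-u)H+u\{H-H_3+U_1\norm{a-\one}^2\}.
\end{equation}
If $\norm{a-a^{(i)}}\le h/2$ for $i=1$ or $2$, put $u=\phi((a-a^{(i)})/h)$. Then
\[
H-f_v/c_0=(1-u)H+u(H-H_i).
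\]
This is at least $h^\beta/2$ when $u\le1/2$. Otherwise it is at least $4h^{\beta-2}\norm{a-a^{(i)}}^2+(H-H_i)/2$. At all remaining actions, $f_v=0$. It follows that $\max_af_v=c_0H$ and
\begin{equation}\label{eq:peaks}
\Delta(s,a)\gtrsim\min\Bigl[h^\beta,\ \min_{i\le3}\bigl\{H-H_i+h^{\beta-2}\norm{a-a^{(i)}}^2\bigr\}\Bigr].
\end{equation}

\emph{Step 2: condition (G1).}
Suppose $\Delta(s,a)\le t^\beta$. First let $t\le c_2h$, for a small constant $c_2$. Then \eqref{eq:peaks} places $a$ within $Ct$ of some $a^{(i)}$. A state cube of side $t$ meets the supports of $O(1)$ functions $\psi_c$. So only $O(1)$ action cubes are counted.

Now let $t>c_2h$. By \eqref{eq:outside}, $U(a)\norm{a-\one}^2\lesssim t^\beta$. Since $U(a)\gtrsim1$ when $\norm{a-\one}\le1/4$, either $\norm{a-\one}\lesssim t$ or $a\in[0,w+Ct]^{d_a}$. The number of cubes counted is
\[
\lesssim1+(w/t)^{d_a}\lesssim1+h^{d_a-\kappa}t^{-d_a}\lesssim t^{-\kappa}.
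\]

\emph{Step 3: condition (G2) for $t\ge h$.}
Let $\cS_t=\{s_1\le\sigma+4t^\beta/U_1\}$, which has measure $O(t^\theta)$. Outside it, $H=H_3\ge4t^\beta$ and $H_1,H_2\le2t^\beta$. So $\one$ is optimal, and $\Delta\gtrsim t^\beta$ on $[0,w]^{d_a}$. At the other actions, \eqref{eq:outside} gives $\Delta\gtrsim\min\{t^\beta,\norm{a-\one}^2\}$. This implies (G2).

\emph{Step 4: condition (G2) for $t<h$.}
Let $\cS_t$ be the set of states where the two largest $H_i$ differ by less than $t^\beta$. Outside it, \eqref{eq:peaks} gives $\Delta\gtrsim\min\{t^\beta,h^{\beta-2}\varrho^2\}$, as required. We bound the measure of $\cS_t$ in two parts.

If $H_3$ is one of the two largest values, then $|H_3-\max\{H_1,H_2\}|<t^\beta$. This difference increases in $s_1$ at rate at least $U_1-Ch^{\beta-1}\ge U_1/2$. Such states therefore have measure $O(t^\beta)$.

Otherwise $H_3\le h^\beta$, so $s_1\le2\sigma$ for small $h$. Moreover $|\Psi(s)-1|<y$, where $y=(t/h)^\beta$. We claim that
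\begin{equation}\label{eq:shell}
\lambda_\cS\{s_1\le2\sigma,\ |\Psi-1|<y\}\lesssim\sigma y.
\end{equation}
This is immediate unless $y$ is below a small constant. In that case, let $r_0\in(0,1/2)$ be the radius at which $2\phi=1$. The set in \eqref{eq:shell} is covered by the shells
\[
\bigl\{s:\bigl|\norm{s-c}^2/h^2-r_0^2\bigr|\le Cy\bigr\},\qquad c\in\mathcal C.
\]
If $2\sigma\ge r_0h/2$, there are $O(\sigma h^{-d_s})$ shells, each of volume $O(yh^{d_s})$. If $2\sigma<r_0h/2$, there are $O(h^{1-d_s})$ shells, and all their centers have $c_1=0$. For fixed $s_1\le2\sigma$, the section of each shell is empty when $d_s=1$. When $d_s\ge2$, it is a shell of radius $\asymp h$ and of $(d_s-1)$-dimensional volume $O(yh^{d_s-1})$. Integrating over $s_1$ proves \eqref{eq:shell}.

Since $\sigma y\le h^\theta(t/h)^\beta\le t^\theta$, we get $\lambda_\cS(\cS_t)\lesssim t^\theta$. Thus every model has profile $(\kappa,\theta)$, with a constant independent of $h$ and $v$.

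\emph{Step 5: conclusion.}
On $X_c$ we have $H_3\le0$ and $H=H_2\ge\frac32h^\beta$, while $f_v\le c_0h^\beta$ outside $B_{v_c}$. Lemma~\ref{lem:reduction} applies with $\Delta_0=c_0h^\beta/2$ and gives a gap $\gtrsim h^{\beta+\theta}$.

Its condition (i) allows $h\asymp N^{-1/(2\beta+d_s+\kappa)}$, which proves (b). Condition (ii) allows $h\asymp N^{-1/(2\beta+d)}$. If $\kappa>0$, then $\log m\asymp\log(1/h)$, and (ii) also allows $h\asymp(\log N/N)^{1/(2\beta+d)}$. This proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Let $a^\circ$ be the center of $\cA$, and write $y=(a-a^\circ)/h$. Take $\sigma=1/4$, $m=2$, and
\[
f_0=-\norm{a-a^\circ}^2,\qquad
\chi_1=-\chi_2=y_1\phi(y),\qquad
B_1=\{y_1>0\},\quad B_2=\{y_1<0\}.
\]
The action Hessian of $f_v/c_0$ is $-2\,\mathrm{Id}+O(h^{\beta-2})$. For small $h$, every $Q^\pi$ is therefore $c_0$-strongly concave.

Let $s\in X_c$. Outside $B_{v_c}$ we have $f_v\le0$. Now move from $a^\circ$ by $h^{\beta-1}/2$ along the first axis, into $B_{v_c}$. At this action $|y_1|=h^{\beta-2}/2$, and $\phi(y)\ge2/3$ for small $h$. Hence
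\[
f_v/c_0\ge-\tfrac14h^{2\beta-2}+\tfrac32\cdot\tfrac23\cdot\tfrac12h^{2\beta-2}=\tfrac14h^{2\beta-2}.
\]
Lemma~\ref{lem:reduction} applies with $\Delta_0=c_0h^{2\beta-2}/4$. Take $h\asymp N^{-1/(2\beta+d_s)}$ in case (i), and $h\asymp N^{-1/(2\beta+d)}$ in case (ii).
\end{proof}

\section{Auxiliary Results}\label{app:aux}

\begin{lemma}[Sigmoid approximation: Lemma D.3 of \citealp{huang2026}]\label{lem:approx}
Let $\beta>2$. There are constants $D_*,c_*,C_*$, depending only on $(\beta,d,L,B_Q)$, with the following property. Let $f\in\cH^\beta(L)$ satisfy $\norm f_\infty\le2B_Q$, and let $I\ge2$ be an integer. Then there is a sigmoid network $q$ with $D_*$ hidden layers, width and number of nonzero parameters at most $C_*I^d$, and parameters bounded by $C_*I^{c_*}$, such that
\[
\norm q_\infty\le2B_Q,\qquad
\norm{q-f}_\infty\le C_*I^{-\beta},\qquad
\norm q_{\cH^\beta}\le C_*.
\]
\end{lemma}

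The next lemma gives standard forms of the Pinsker and Fano testing bounds.

\begin{lemma}\label{lem:test}
Let $P_0,\dots,P_m$ be probability measures with $m\ge2$. Let $\Xi_1,\dots,\Xi_m\ge0$ be statistics with $\sum_i\Xi_i\le1$. Suppose either that $m^{-1}\sum_i\KL(P_0\|P_i)\le1/8$, or that $m\ge4$ and $\max_i\KL(P_i\|P_0)\le\frac14\log m$. Then $m^{-1}\sum_i\bE_{P_i}\Xi_i\le3/4$.
\end{lemma}

\begin{proof}
Pinsker's inequality gives $\bE_{P_i}\Xi_i\le\bE_{P_0}\Xi_i+\{\KL(P_0\|P_i)/2\}^{1/2}$. Under the first condition, Jensen's inequality bounds the average by $1/m+1/4$.

The entropy variational inequality, together with $m^x\le1+mx$ on $[0,1]$, gives
\[
(\log m)\,\bE_{P_i}\Xi_i\le\KL(P_i\|P_0)+\log(1+m\,\bE_{P_0}\Xi_i).
\]
By concavity, the last term averages to at most $\log2$. Under the second condition, the average of $\bE_{P_i}\Xi_i$ is thus at most $1/4+\log2/\log m\le3/4$.
\end{proof}

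\end{document}
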